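\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crr}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{questions}{Questions}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\So}{\mathcal S_0}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{abstract}
We study Gleason's frame functions in the critical dimension three, with no
assumption of boundedness or measurability. Call a frame function affine if it
is a constant plus an additive function of the projection $vv^*$. On $\C^3$, and
consequently on $\C^n$ for finite $n\ge3$, every real-valued frame function is an
affine one plus an additive function of Berry's form $\im v^*dv$, taken in the
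K\"ahler differentials of $\R$. On $\R^3$ this form vanishes, yet non-affine frame
functions exist. We construct them from valuations of $\R$. We also prove that a
real-valued frame function on $\R^3$ is affine if and only if it extends to
$\C^3$, and if and only if it has equal sums over any two squares inscribed in the
same circle of the sphere.
\end{abstract}

\title{On Gleason's theorem without boundedness in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Preliminaries and main results}\label{sec:prelim}

In what follows $H$ is $\R^n$ or $\C^n$ with $3\le n<\infty$, and $\T$ is the
group of complex numbers of modulus one. Inner products are linear in the first
variable. We write $\So(H)$ for the self-adjoint operators of trace zero. For
$v\in H$ we put $\widehat v=vv^*$, and for a unit vector
\[
 v^\circ=\widehat v-\tfrac1n1_H\in\So(H).
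\]
By $G$ we denote an abelian group in which multiplication by $2$ is bijective, for
instance $\R$. An \emph{additive} map is a homomorphism of groups; no continuity
is implied.

\begin{df}
A $G$-valued function $f$ on the unit vectors of $H$ is a \textbf{frame function}
if $f(v)$ depends only on the line through $v$, and the sum of $f$ over an
orthonormal basis does not depend on the basis. This sum is the \textbf{weight}
of $f$.
\end{df}

Frame functions correspond to finitely additive measures $\mathfrak m$ on the
projections of $H$, by $\mathfrak m(\widehat v)=f(v)$. Gleason's theorem \cite{G}
says that a bounded real-valued frame function is a quadratic form.

Paszkiewicz and Sobieszek \cite{PS} attach such a measure to a bounded continuous
additive quantum information, and identify it by applying Gleason's theorem on
subspaces of finite dimension at least three. Without continuity they obtain
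measures with values in the additive endomorphisms of $\R$
\cite[Section~4.2]{PS}, and Gleason's theorem says nothing about these. This leads
us to ask what additivity alone implies, already in the smallest dimension in which
Gleason's theorem holds. The obvious solutions are the following.

\begin{df}
A frame function is \textbf{affine} if $f(v)=c+L(v^\circ)$ for some $c\in G$ and
some additive $L:\So(H)\to G$.
\end{df}

In any dimension, a self-adjoint operator of trace zero is a finite sum of
operators $t(\widehat x-\widehat y)$ with $x,y$ orthonormal and $|t|\le1$. Each of
these is a difference of two one-dimensional projections. Hence $L$ and $c$ are
determined by $f$.

In the complex case there are further solutions. Let $\Omega$ be the space of
K\"ahler differentials of $\R$ over $\Q$. It is the real vector space generated by
symbols $dx$, $x\in\R$, subject to $d(x+y)=dx+dy$ and $d(xy)=x\,dy+y\,dx$.

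\begin{df}
The \textbf{Berry form} of a vector $v=(x_j+iy_j)_j$, and in particular of a
complex number, is
\[
 \omega(v)=\im v^*dv=\sum_j(x_j\,dy_j-y_j\,dx_j)\in\Omega .
\]
\end{df}

\begin{thm}\label{thm:complex}
The $G$-valued frame functions on $\C^3$ are exactly the functions
\begin{equation}\label{eqn:main}
 f(v)=c+L(v^\circ)+\gamma(\omega(v)),
\end{equation}
where $c\in G$, the maps $L:\So(H)\to G$ and $\gamma:\Omega\to G$ are additive, and
$\gamma$ vanishes on $\omega(\T)$. The triple $c,L,\gamma$ is unique. The same
holds on $\C^n$ for every finite $n\ge3$.
\end{thm}

The last term does occur, see Section~\ref{sub:bounded}. It vanishes on real
vectors, so one might expect every frame function on $\R^3$ to be affine. This is
false. We identify $\R^3$ with $\C\times\R$.

\begin{thm}\label{thm:valuation}
Let $G$ be a vector space over $\Q$ and let $t\in(0,1)$ be transcendental. There
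is a subgroup $\T_0\subset\T$ of cardinality $\mathfrak c=2^{\aleph_0}$, containing
all roots of unity, such that for every function $g:\T_0\to G$ some frame function
$f$ on $\R^3$ satisfies
\[
 f\big(\sqrt{1-t}\,\zeta,\sqrt t\big)=g(\zeta),\qquad\zeta\in\T_0 .
\]
The space of real-valued frame functions on $\R^3$ modulo the affine ones has
dimension $2^{\mathfrak c}$.
\end{thm}

So in $\R^3$ orthogonality does not account for all linear relations between
projections. The next theorem identifies the missing relations.

\begin{thm}\label{thm:squares}
Let $G$ be a vector space over $\Q$. For a $G$-valued frame function $f$ on $\R^3$
the following are equivalent:
\begin{enumerate}
\item[(a)] $f$ is affine;
\item[(b)] $f$ is the restriction of a frame function on $\C^3$;
\item[(c)] for every circle on the unit sphere, the sum of $f$ over the vertices of
an inscribed square does not depend on the square.
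\end{enumerate}
\end{thm}

Gleason's theorem is not used in the proofs, and its complex case is recovered
from them. The one deep result that we need comes from Hilbert's third problem.
The \emph{Dehn invariant} of a Euclidean tetrahedron with edge lengths $l_e$ and
dihedral angles $\theta_e$ is
$\sum_e l_e\otimes\theta_e\in\R\otimes_\Z(\R/\pi\Z)$.

\begin{thm}[Jessen \cite{J}, see also \cite{DS}]\label{thm:Jessen}
The homomorphism
\[
 \R\otimes_\Z(\R/\pi\Z)\to\Omega,\qquad l\otimes\theta\mapsto l\,\omega(e^{i\theta}),
\]
is onto, and its kernel is generated by the Dehn invariants of tetrahedra.
\end{thm}

Here $\omega(e^{i\theta})=d(\sin\theta)/\cos\theta$ whenever $\cos\theta\ne0$, which
is the usual way of writing this map.

Theorems \ref{thm:complex}, \ref{thm:valuation} and \ref{thm:squares} are proved in
Sections \ref{sec:complex}, \ref{sec:valuation} and \ref{sec:squares}.
Section~\ref{sec:remarks} contains consequences for finite sets of lines and for
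quantum information, open questions, and a comparison with earlier work.

\section{Description of complex frame functions}\label{sec:complex}

For a frame function $f$, orthonormal vectors $p,x$ and $0\le t\le1$ put
\[
 F_t(p,x)=f\big(\sqrt t\,p+\sqrt{1-t}\,x\big)+f\big(\sqrt t\,p-\sqrt{1-t}\,x\big).
\]
Clearly
\begin{equation}\label{eqn:Fsym}
 F_t(p,x)=F_{1-t}(x,p),\qquad F_t(\zeta p,x)=F_t(p,\bar\zeta x),\quad\zeta\in\T .
\end{equation}
The proof has three steps.

1. The dependence of $F_t(p,x)$ on the phase of $p$ is given by a single
biadditive map $\beta:\R\times\T\to G$ (Lemma~\ref{lem:beta}).

2. This map vanishes on Dehn invariants, so it can be removed by subtracting a
Berry term from $f$ (Lemmas \ref{lem:Berry} and \ref{lem:Dehn}).

3. If $\beta=0$ then $f$ is affine (Lemma~\ref{lem:affine}).

All of them rest on the following connectedness argument, which fails in $\R^3$.

\begin{lem}\label{lem:zonal}
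Let $p\in\C^3$ be a unit vector and let $f$ be a frame function on $\C^3$ that
vanishes on $p^\perp$. There is an additive $a:\R\to G$ such that $F_t(p,x)=a(t)$
for all $t\in[0,1]$ and all unit vectors $x\perp p$.
\end{lem}

\begin{proof}
Let $\sigma_p=1_H-2\widehat p$. Then $g=f+f\circ\sigma_p$ is a frame function, of
weight $W$ say, which vanishes on $p^\perp$. Write
\[
 g_t(x)=g\big(\sqrt t\,p+\sqrt{1-t}\,x\big)=F_t(p,x)=g_t(-x).
\]
The vectors $\sqrt t\,p+\sqrt{1-t}\,x$ and $\sqrt{1-t}\,p-\sqrt t\,x$ are completed
to an orthonormal basis by a vector of $p^\perp$. Hence
\begin{equation}\label{eqn:complement}
 g_t(x)+g_{1-t}(x)=W,\qquad g_{1/2}=W/2,\qquad g_0=0 .
\end{equation}

Fix $0<t<\frac12$. We show that $g_t$ is constant. Put $s=\frac12-t$ and
\[
 \kappa=\sqrt{\frac{ts}{(1-t)(1-s)}}\in(0,1).
\]
Let $x,y\in p^\perp$ be unit vectors with $\langle x,y\rangle=-\kappa$. Then
$\sqrt t\,p+\sqrt{1-t}\,x$ and $\sqrt s\,p+\sqrt{1-s}\,y$ are orthogonal, and the
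third vector $w$ of the basis has $|\langle w,p\rangle|^2=\frac12$. Thus
\begin{equation}\label{eqn:kappa}
 g_t(x)=W/2-g_s(y)\quad\text{whenever }\langle x,y\rangle=-\kappa .
\end{equation}

Call a number $z$, $|z|\le1$, \emph{good} if $\langle x,x'\rangle=z$ implies
$g_t(x)=g_t(x')$. Let $\mathcal C_r$ be the circle $r+(1-r)\T$. If
$\langle x,x'\rangle\in\mathcal C_{|z|^2}$, then there is a unit vector
$y\in p^\perp$ with $\langle x,y\rangle=\langle x',y\rangle=z$. Indeed, this is so
for the pairs
\[
 zy+\sqrt{1-|z|^2}\,\zeta y',\qquad zy+\sqrt{1-|z|^2}\,y',
\]
where $y,y'$ is an orthonormal basis of $p^\perp$ and $\zeta\in\T$, and two pairs of
unit vectors with the same inner product are unitarily equivalent.

Taking $z=-\kappa$ and using \eqref{eqn:kappa}, we see that all points of
$\mathcal C_{\kappa^2}$ are good. Taking a good $z$, we see that all points of
$\mathcal C_{|z|^2}$ are good. As $z$ runs over $\mathcal C_{\kappa^2}$, the number
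$|z|^2$ runs over $[r_0,1]$, where $r_0=(2\kappa^2-1)^2<1$. The circles
$\mathcal C_r$, $r_0\le r\le1$, fill a disc, so this disc consists of good numbers.
Given $x$, choose $y$ with $\langle x,y\rangle$ in the interior of the disc. Then
$g_t(x')=g_t(y)$ for all $x'$ near $x$. The unit sphere of $p^\perp$ is connected,
so $g_t$ is constant.

By \eqref{eqn:complement}, $g_t$ is a constant $a(t)$ for every $t\in[0,1]$. Any
nonnegative $t_1,t_2,t_3$ with sum $1$ are the numbers $|\langle v_j,p\rangle|^2$ for
some orthonormal basis, so $a(t_1)+a(t_2)+a(t_3)=W$. Comparison with the triple
$t_1+t_2,0,t_3$ gives $a(t_1+t_2)=a(t_1)+a(t_2)$. Hence $a$ extends additively
to $\R$.
\end{proof}

\begin{lem}\label{lem:beta}
For every frame function on $\C^3$ there is a map $\beta:\R\times\T\to G$, a
homomorphism in each variable, such that $\beta(1,\zeta)=0$ and
\begin{equation}\label{eqn:beta}
 F_t(\zeta p,x)-F_t(p,x)=\beta(t,\zeta)
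\end{equation}
for all orthonormal $p,x$, all $t\in[0,1]$ and all $\zeta\in\T$.
\end{lem}

\begin{proof}
Let $u$ be the unitary operator with $up=\zeta p$ that is the identity on
$p^\perp$. By Lemma~\ref{lem:zonal} applied to $f\circ u-f$, the left side of
\eqref{eqn:beta} is an additive function $\beta_p(t,\zeta)$ of $t$ and does not
depend on $x$. It vanishes at $t=1$. By \eqref{eqn:Fsym} we have
$\beta_{\eta p}=\beta_p$ for $\eta\in\T$, whence
$\beta_p(t,\zeta\eta)=\beta_p(t,\zeta)+\beta_p(t,\eta)$. Again by \eqref{eqn:Fsym},
\[
 \beta_p(t,\zeta)=\beta_x(1-t,\bar\zeta)=\beta_x(t,\zeta)\quad\text{for }x\perp p .
\]
Any two vectors have a common orthogonal unit vector, so $\beta_p$ does not depend
on~$p$.
\end{proof}

An affine frame function has $\beta=0$, since then $F_t(p,x)$ depends only on
$t\widehat p+(1-t)\widehat x$.

\begin{lem}\label{lem:Berry}
The set $\omega(\T)$ is a $\Q$-subspace of $\Omega$. If an additive
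$\gamma:\Omega\to G$ vanishes on it, then $\gamma\circ\omega$ is a frame function of
weight zero on $\C^n$, and it satisfies \eqref{eqn:beta} with
$\beta(t,\zeta)=\gamma(2t\,\omega(\zeta))$.
\end{lem}

\begin{proof}
Extend $d$ to a derivation $\C\to\C\otimes_\R\Omega$. For $v,w\in\C^n$ and
$z\in\C$ we get
\[
 \omega(v+w)+\omega(v-w)=2\omega(v)+2\omega(w),\qquad
 \omega(zv)=|z|^2\omega(v)+\|v\|^2\omega(z).
\]
Thus $\omega$ is a homomorphism on the divisible group $\T$, which gives the first
claim. It also follows that $\gamma(\omega(v))$, for a unit vector $v$, depends only
on the line through $v$. If $v_1,\dots,v_n$ are the columns of a unitary matrix
$u$, then
\[
 \sum_j\omega(v_j)=\im\tr(u^{-1}du)=\im\frac{d(\det u)}{\det u}=\omega(\det u)
 \in\omega(\T).
\]
Finally $F_t(p,x)=\gamma\big(2t\,\omega(p)+2(1-t)\,\omega(x)\big)$, which gives the
formula for $\beta$.
\end{proof}

Now fix a frame function $f$ on $\C^3$ and a two-dimensional subspace $E$. With the
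inner product $\frac12\tr AB$, the space $\So(E)$ is a three-dimensional Euclidean
space. The map $v\mapsto2\widehat v-1_E$ identifies the lines of $E$ with its unit
sphere, and orthogonal lines go to antipodal points. So for a suitable $c_E\in G$
the formula
\[
 \varphi(2\widehat v-1_E)=f(v)-c_E
\]
defines an odd function $\varphi$ on this sphere. Let $A\in\So(E)$, $0<|A|<2$, and
let $\Sigma\ni A$ be a two-dimensional subspace of $\So(E)$. There is exactly one
unordered pair of unit vectors $N,N'\in\Sigma$ with $N+N'=A$. Put
\[
 \Phi(A,\Sigma)=\varphi(N)+\varphi(N').
\]
Then $\Phi(-A,\Sigma)=-\Phi(A,\Sigma)$.

For orthonormal $p,x\in E$, the operators
\[
 \widehat p-\widehat x,\qquad px^*+xp^*,\qquad ipx^*-ixp^*
\]
form an orthonormal basis of $\So(E)$. Its orientation does not depend on $p,x$,
because the unitary group is connected, and we declare it positive. The vectors
$\sqrt t\,p\pm\sqrt{1-t}\,x$ correspond to
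\[
 (2t-1)(\widehat p-\widehat x)\pm2\sqrt{t(1-t)}\,(px^*+xp^*).
\]
Every pair $N,N'$ as above arises in this way, with $t=\frac12+\frac14|A|$.
Replacing $p$ by $e^{i\theta}p$ rotates the pair about $A$ through the angle
$\theta$. We denote this rotation by $R_{A,\theta}$. As $\beta(\frac12,\zeta)=0$,
equation \eqref{eqn:beta} becomes
\begin{equation}\label{eqn:rotate}
 \Phi(A,R_{A,\theta}\Sigma)=\Phi(A,\Sigma)+\tfrac14\beta(|A|,e^{i\theta}).
\end{equation}

\begin{lem}\label{lem:Dehn}
A. Let $A_1+A_2+A_3=0$ be the side vectors of a nondegenerate triangle in $\So(E)$
with circumradius less than $1$, and let $\Sigma$ be their span. Then
$\sum_j\Phi(A_j,\Sigma)=0$.

B. There is a unique additive $\gamma:\Omega\to G$ with
$\beta(t,\zeta)=\gamma(2t\,\omega(\zeta))$. It vanishes on $\omega(\T)$.
\end{lem}

\begin{proof}
A. Translate the triangle so that its vertices $N_1,N_2,N_3$ lie on the unit
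sphere, with $A_j=N_{j+1}-N_j$ and indices taken modulo $3$. The span of $N_j$ and
$N_{j+1}$ is $R_{A_j,\theta_j}\Sigma$ for some $\theta_j$, and
\[
 \sum_j\Phi(A_j,R_{A_j,\theta_j}\Sigma)
 =\sum_j\big(\varphi(N_{j+1})-\varphi(N_j)\big)=0 .
\]
Reflect the three vertices in $\Sigma$. The side vectors do not change, and we
obtain the same equality with $-\theta_j$ in place of $\theta_j$. Adding the two
equalities and using \eqref{eqn:rotate} we get $2\sum_j\Phi(A_j,\Sigma)=0$.

B. Take a tetrahedron whose faces have circumradii less than $1$. Orient the faces
as its boundary and add the four equalities from part A. An edge $e$ contributes
$\Phi(A,\Sigma)-\Phi(A,\Sigma')$, where $A$ is its vector in the boundary of one
adjacent face, $\Sigma$ is parallel to that face and $\Sigma'$ to the other. We have
$\Sigma=R_{A,\pm\theta_e}\Sigma'$, with a sign that is fixed by the orientation and is
the same for all edges. By \eqref{eqn:rotate},
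\[
 \sum_e\beta(l_e,e^{i\theta_e})=0 .
\]
Enlarging the tetrahedron by an integer factor multiplies the left side by that
factor, so the equality holds for all tetrahedra. Moreover $2\beta(l,-1)=0$, so
$\beta(l,-1)=0$. Thus $l\otimes\theta\mapsto\frac12\beta(l,e^{i\theta})$ is a
homomorphism on $\R\otimes_\Z(\R/\pi\Z)$ which vanishes on Dehn invariants.
Theorem~\ref{thm:Jessen} gives the existence and uniqueness of $\gamma$. Finally
$\gamma(\omega(\zeta))=\beta(\frac12,\zeta)=0$.
\end{proof}

\begin{lem}\label{lem:affine}
A frame function on $\C^3$ with $\beta=0$ is affine.
\end{lem}

\begin{proof}
Fix a unit vector $p$ and let $E=p^\perp$. By \eqref{eqn:rotate},
$\Phi(A)=\Phi(A,\Sigma)$ does not depend on $\Sigma$. Put $\Phi(0)=0$.

Let $X_1,X_2,X_3\in\So(E)$ have mutual distances at most $\frac15$. Choose $Y$ so
that $Y-X_1$ is a unit normal to a plane through these points. If $X_j\ne X_k$, then
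in the triangle $YX_jX_k$ the cosine of the angle at $X_j$ has modulus at most
$\frac15$, and the opposite side is shorter than $\frac65$. Its circumradius is
therefore less than $1$. By Lemma~\ref{lem:Dehn}A,
\[
 \Phi(X_k-X_j)=\Phi(X_k-Y)-\Phi(X_j-Y),
\]
and this is trivially true when $X_j=X_k$. It follows that
$\Phi(A+B)=\Phi(A)+\Phi(B)$ for $|A|,|B|\le\frac1{10}$. Hence
$\Lambda(A)=2^j\Phi(2^{-j}A)$, with $j$ large, defines an additive map on $\So(E)$
which equals $\Phi$ near zero.

For nearby unit vectors $N,N'$ we have
$\varphi(N)-\varphi(N')=\Phi(N-N')=\Lambda(N)-\Lambda(N')$. So $\varphi-\Lambda$ is
locally constant on the sphere. Being odd, it is zero. Let $w$ denote the
orthogonal projection of $v$ onto $E$. The affine frame function
\[
 f_p(v)=c_E+\Lambda\big(2\widehat w-\|w\|^21_E\big)
\]
then agrees with $f$ on $p^\perp$. Lemma~\ref{lem:zonal} for $f-f_p$ gives
\[
 f(v)+f(\sigma_pv)=f_p(v)+f_p(\sigma_pv)+a\big(|\langle v,p\rangle|^2\big).
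\]
Thus $f+f\circ\sigma_p$ is affine for every $p$.

Let $\sigma_1,\sigma_2,\sigma_3$ be the reflections given by an orthonormal basis.
Since $\sigma_3\sigma_1=-\sigma_2$,
\[
 2f=(f+f\circ\sigma_1)+(f+f\circ\sigma_2)-(f+f\circ\sigma_3)\circ\sigma_1 ,
\]
and the right side is affine.
\end{proof}

It remains to pass to higher dimensions.

\begin{lem}\label{lem:higher}
A frame function on $\C^n$ which is affine on every three-dimensional subspace is
affine.
\end{lem}

\begin{proof}
Let $L_V$ be the additive map that belongs to a three-dimensional subspace $V$. Fix
a unit vector $e$, and for any $v\in\C^n$ put
\[
 \Psi(v)=L_V\big(\widehat v-\|v\|^2\widehat e\,\big),\qquad V\ni v,e .
\]
The argument of $L_V$ is a sum of differences of projections onto lines in the span
of $v$ and $e$, so $\Psi(v)$ does not depend on $V$. Taking $V\ni v_1,v_2,e$, we see
that $\Psi(v_1)+\Psi(v_2)$ does not change when the pair $(v_1,v_2)$ is multiplied by
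a unitary $2\times2$ matrix.

Two finite lists of vectors with the same sum $\sum\widehat{v_j}$ differ, after
adding zero vectors, by a unitary matrix. That matrix is a product of unitaries each
of which acts on two coordinates. Hence $\sum\widehat{v_j}\mapsto\sum\Psi(v_j)$ is a
well defined additive map on positive operators. It extends additively to all
self-adjoint operators, and $f(v)=f(e)+\Psi(v)$ for unit vectors $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
By Lemma~\ref{lem:Berry}, formula \eqref{eqn:main} defines a frame function.
Conversely, let $f$ be a frame function on $\C^n$. Every three-dimensional subspace
has its map $\beta$, which by \eqref{eqn:beta} is determined on any of its
two-dimensional subspaces. Any two three-dimensional subspaces are joined by a chain
in which neighbours share a two-dimensional subspace. So all these maps coincide.
Take $\gamma$ from Lemma~\ref{lem:Dehn}B. By Lemmas \ref{lem:Berry},
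\ref{lem:affine} and \ref{lem:higher}, $f-\gamma\circ\omega$ is affine. The function
$f$ determines $\beta$, hence $\gamma$, and hence $L$ and $c$.
\end{proof}

\section{Frame functions given by valuations}\label{sec:valuation}

Let $O\supset\Q$ be a valuation ring of $\R$, that is, a subring which contains $x$
or $1/x$ for every real $x\ne0$. Let $\mathfrak n$ be its maximal ideal and
$k=O/\mathfrak n$. Every nonzero $v=(v_1,v_2,v_3)\in\R^3$ has a coordinate $v_j$ with
$v/v_j\in O^3$. The reduction of $v/v_j$ modulo $\mathfrak n$ gives a point $\bar v$
of the projective plane $\mathbb P^2(k)$, and this point depends only on the line
through $v$.

\begin{lem}\label{lem:valuation}
Let $G$ be a vector space over $\Q$, let $\ell:\R\to\Q$ be an additive map which
vanishes on $O$, and let $g:\mathbb P^2(k)\to G$ be an arbitrary function. Then
\[
 f(v)=\ell(v_3^2)\,g(\bar v)
\]
is a frame function of weight zero on $\R^3$.
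\end{lem}

\begin{proof}
Let $v\notin O^3$ be a unit vector and choose $v_j$ as above. Then
$1/v_j\in\mathfrak n$ and $\langle v/v_j,v/v_j\rangle=1/v_j^2$. So $\bar v$ is
isotropic for the standard bilinear form on $k^3$. If $w\notin O^3$ is a unit vector
orthogonal to $v$, then $\bar v$ and $\bar w$ span a subspace of $k^3$ which is
contained in its own orthogonal complement. The form is nondegenerate and the
dimension is three, so this subspace is a line. Thus $\bar v=\bar w$.

Hence for every orthonormal basis there is a point $\xi$ such that all members of
the basis outside $O^3$ reduce to $\xi$. The members in $O^3$ have
$\ell(v_3^2)=0$. So $f(v)=\ell(v_3^2)g(\xi)$ for all three members. The three numbers
$v_3^2$ add up to $1$, and $\ell(1)=0$.
\end{proof}

Let $w_1,\dots,w_4$ be the vertices of a square inscribed in the circle
$\langle v,p\rangle=\sqrt t$ of the unit sphere, where $p$ is a unit vector. Then
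$\sum\widehat{w_j}=4t\,\widehat p+2(1-t)(1_H-\widehat p\,)$, that is
\begin{equation}\label{eqn:square}
 w_1^\circ+w_2^\circ+w_3^\circ+w_4^\circ=(6t-2)\,p^\circ .
\end{equation}
In particular, affine frame functions satisfy condition (c) of
Theorem~\ref{thm:squares}.

\begin{proof}[Proof of Theorem~\ref{thm:valuation}]
Choose a transcendence basis $B\ni t$ of $\R$ over $\Q$, and let $\mathbb F$ be the
field of real numbers algebraic over $\Q(B\setminus\{t\})$. It has cardinality
$\mathfrak c$, and $t$ is transcendental over it. The group
$\T_0=\T\cap\mathbb F(i)$ contains the roots of unity and the numbers
$(x+i)/(x-i)$, $x\in\mathbb F$.

Chevalley's extension theorem \cite[Theorem~3.1.1]{EP} says that a prime ideal of a
subring of a field is the intersection of that subring with the maximal ideal of some
valuation ring containing it. So there is a valuation ring
$O\supset\mathbb F[1/t]$ of $\R$ with $1/t\in\mathfrak n$. The field $\mathbb F$
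embeds in $k$. Since $O$ is a $\Q$-subspace which does not contain $t$, we can choose
$\ell$ with $\ell(O)=0$ and $\ell(t)=1$.

The number $s=\sqrt{1/t-1}$ is a unit of $O$, because its square is. For
$\zeta=x+iy\in\T_0$ the vector
\[
 v_\zeta=\big(\sqrt{1-t}\,\zeta,\sqrt t\big)=\sqrt t\,(sx,sy,1)
\]
reduces to $(\bar sx:\bar sy:1)$. These points are distinct. By
Lemma~\ref{lem:valuation} the values $f(v_\zeta)$ can be prescribed freely.

For $G=\R$, assign to a frame function its sums over the squares
$\{v_\zeta,v_{i\zeta},v_{-\zeta},v_{-i\zeta}\}$, $\zeta\in\T_0$. This is a linear map
onto the space of all real functions on a set of cardinality $\mathfrak c$. By
\eqref{eqn:square} it sends affine frame functions to constants. So the quotient
space has dimension at least $2^{\mathfrak c}$, which is also the number of all real
functions on the sphere.
\end{proof}

\section{Description of affine frame functions in real space}\label{sec:squares}

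We now prove Theorem~\ref{thm:squares}. If (a) holds, then $c+L(\re v^\circ)$ extends
$f$ to $\C^3$, the real part being taken entrywise. Condition (b) implies (a) by
Theorem~\ref{thm:complex}, and (a) implies (c) by \eqref{eqn:square}. It remains to
deduce (a) from (c).

Let $U$ be the vector space over $\Q$ generated by symbols $[v]=[-v]$, one for each
unit vector of $\R^3$, subject to the following relations. The sum over an
orthonormal basis is zero, and two squares inscribed in the same circle have equal
sums. The rotation group acts on $U$, and
\[
 \pi:U\to\So(\R^3),\qquad\pi[v]=v^\circ,
\]
is a surjective additive map. After a constant is subtracted, a frame function
satisfying (c) has weight zero and factors through $U$. So it suffices to show that
$\pi$ is injective. This is done in two steps.

1. The space $U$ carries a natural multiplication by real numbers
(Lemma~\ref{lem:scalars}).

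2. Every $\R$-linear functional on $U$ is given by a quadratic form
(Lemma~\ref{lem:quadratic}).

Let $S_p(t)\in U$ be the sum over a square inscribed in the circle
$\langle v,p\rangle=\sqrt t$. For $t=1$ this means $S_p(1)=4[p]$.

\begin{lem}\label{lem:scalars}
There is a structure of a real vector space on $U$ for which
$S_p(t)=(6t-2)[p]$.
\end{lem}

\begin{proof}
Let $R_p$ be a quarter turn about $p$. Let $a,b,c\ge0$ and $a+b+c=1$. Take an
orthonormal basis whose inner products with $p$ are $\sqrt a,\sqrt b,\sqrt c$, and
sum over its images under the four powers of $R_p$. We get
\begin{equation}\label{eqn:Sabc}
 S_p(a)+S_p(b)+S_p(c)=0 .
\end{equation}
Hence $S_p(t)-S_p(0)$ is additive in $t$, and $S_p(\frac13)=0$. So there is a unique
additive map $A_p=A_{-p}:\R\to U$ with $S_p(t)=A_p(6t-2)$. We have $A_p(1)=[p]$, and
$\pi A_p(\lambda)=\lambda p^\circ$ by \eqref{eqn:square}. We check that, for fixed
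$\lambda$, the elements $A_v(\lambda)$ satisfy the relations that define $U$.

For an orthonormal basis $e_1,e_2,e_3$ put
\[
 Q(a,b,c)=\sum_{\pm,\pm}\big[\sqrt a\,e_1\pm\sqrt b\,e_2\pm\sqrt c\,e_3\big].
\]
The eight vectors in $Q(a,b,c)+Q(a,c,b)$ form two squares about $e_1$, so this sum
equals $2S_{e_1}(a)$. The other two axes give similar equalities. Grouping the terms
of
\[
 Q(a,b,c)+Q(a,c,b)+Q(b,a,c)+Q(b,c,a)
\]
in two ways, we obtain $S_{e_1}(a)+S_{e_1}(b)=S_{e_2}(c)+S_{e_3}(c)$. By
\eqref{eqn:Sabc} this says that $\sum_jS_{e_j}(c)=0$. Therefore
$\sum_jA_{e_j}(\lambda)=0$ for all $\lambda$.

An element $\xi\in U$ fixed by $R_p$ equals $\frac14\sum_{j=0}^3R_p^j\xi$, so it lies
in $A_p(\R)$. As $\pi$ is injective on $A_p(\R)$, such an element is determined by
$\pi\xi$. For a square $w_1,\dots,w_4$ as in \eqref{eqn:square} this gives
\begin{equation}\label{eqn:Asquare}
 \sum_jA_{w_j}(\lambda)=A_p\big(\lambda(6t-2)\big),
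\end{equation}
and the right side depends only on the circle.

Consequently there is an additive map $m_\lambda:U\to U$ with
$m_\lambda[v]=A_v(\lambda)$. Clearly $m_1$ is the identity and
$m_{\lambda+\mu}=m_\lambda+m_\mu$. Equation \eqref{eqn:Asquare} says that
$m_\lambda A_p(\mu)=A_p(\lambda\mu)$ for $\mu\in[-2,4]$, and so for all $\mu$. Thus
$m_\lambda m_\mu=m_{\lambda\mu}$, and we take $m_\lambda$ as multiplication
by~$\lambda$.
\end{proof}

An $\R$-linear functional on $U$ gives a real-valued frame function $f$ of weight
zero such that
\begin{equation}\label{eqn:mean}
 f(w_1)+f(w_2)+f(w_3)+f(w_4)=(6t-2)f(p)
\end{equation}
for every square as in \eqref{eqn:square}. Quadratic forms of trace zero have these
properties.

Let $\mathcal F$ be the space of real-valued frame functions of weight zero which
satisfy \eqref{eqn:mean} and vanish at the pole $(0,1)\in\C\times\R$. For
$f\in\mathcal F$ define $h$ on the closed unit disc by
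\[
 h(z^2)=\tfrac12\big(f(z,r)+f(z,-r)\big),\qquad|z|^2+r^2=1 .
\]
This is unambiguous since $f$ is even. Let $\mathcal E$ be the space of the
restrictions $\psi=h|_\T$, so that $\psi(z^2)=f(z,0)$. They satisfy
$\psi(-u)=-\psi(u)$.

The rotations $(\rho_\zeta\psi)(u)=\psi(\zeta u)$ generate a commutative real algebra
$\mathcal A$ of operators on $\mathcal E$. For $-1\le x\le1$ put
\[
 C(x)=\tfrac12(\rho_\zeta+\rho_{\bar\zeta}),\qquad\zeta\in\T,\quad\re\zeta=x .
\]
Then $C(1)=1$ and $C(-x)=-C(x)$. Our aim is to show that $C(x)=x$.

\begin{lem}\label{lem:polynomial}
A. For $0<|x|<1$ the operator $C(x)$ is invertible in $\mathcal A$.

B. There is a polynomial $q_x$, whose coefficients are real rational functions of
$x$ without poles in $(0,1)$, such that for $0<x<1$
\[
 q_x(0)=6x^2(1-x),\qquad \alpha\,q_x(\alpha)=0\quad\text{for }\alpha=C(x)-x .
\]
\end{lem}

\begin{proof}
Let $a>0$, $b,c\ge0$ and $a+b+c=1$. Let $p=(\zeta,0)$ with $\zeta\in\T$, and put
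$u=\zeta^2$. The eight vectors
\[
 \big(\zeta(\sqrt a\pm i\sqrt b),\pm\sqrt c\big),\qquad
 \big(\zeta(\sqrt a\pm i\sqrt c),\pm\sqrt b\big)
\]
form two squares about $p$. By \eqref{eqn:mean},
\begin{equation}\label{eqn:h}
 \sum_\pm h\big(u(\sqrt a\pm i\sqrt b)^2\big)
 +\sum_\pm h\big(u(\sqrt a\pm i\sqrt c)^2\big)=(6a-2)\psi(u).
\end{equation}
For $c=0$ this gives
\[
 h(au)=(K(a)\psi)(u),\qquad K(a)=3a-1-C(2a-1).
\]
Substituting in \eqref{eqn:h} we obtain an identity in $\mathcal A$:
\begin{equation}\label{eqn:KC}
 K(a+b)\,C\Big(\frac{a-b}{a+b}\Big)+K(a+c)\,C\Big(\frac{a-c}{a+c}\Big)=3a-1 .
\end{equation}

Given $x\in(0,1)$, define $y\in(0,1)$ by the symmetric condition $(1+x)(1+y)=2$. Put
$\alpha=C(x)-x$ and $\alpha'=C(y)-y$. Note that
\[
 K(\tfrac12)=\tfrac12,\qquad 2K\big(\tfrac{1+x}2\big)=1+x-2\alpha,\qquad
 2K\big(\tfrac{1+y}2\big)=1+y-2\alpha' .
\]
For the triples $(a,b,c)=\big(y,\frac{1-y}2,\frac{1-y}2\big)$ and
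$\big(\frac x2,\frac12,\frac{1-x}2\big)$, identity \eqref{eqn:KC} reads
\begin{align}
 (1+y-2\alpha')\,C(1-2x)&=3y-1=(1+y)(1-2x),\label{eqn:one}\\
 C(1-2x)&=2-3x-(1+x-2\alpha)(y+\alpha').\label{eqn:two}
\end{align}
Equation \eqref{eqn:one} proves A. Inserting \eqref{eqn:two} in \eqref{eqn:one}, and
using $(1+x)y=1-x$, we get
\begin{equation}\label{eqn:three}
 \alpha\,(y+\alpha')(1+y-2\alpha')=(1+x)\,\alpha'(2y-\alpha').
\end{equation}
The same equation with $x$ and $y$ interchanged is $\alpha'N=M$, where
\[
 N=(x+\alpha)(1+x-2\alpha),\qquad M=(1+y)\,\alpha\,(2x-\alpha).
\]
Multiplying \eqref{eqn:three} by $N^2$ eliminates $\alpha'$ and gives
$\alpha q_x(\alpha)=0$ with
\[
 q_x(\alpha)=2(2x-\alpha)(2yN-M)-(yN+M)\big((1+y)N-2M\big).
\]
As polynomials in $\alpha$, the expressions $M$, $yN$ and $(1+y)N$ have constant
terms $0$, $x(1-x)$ and $2x$. Hence $q_x(0)=8x^2(1-x)-2x^2(1-x)$.
\end{proof}

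\begin{lem}\label{lem:cosine}
$C(x)=x$ for all $x\in[-1,1]$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:polynomial}B every $C(x)$ is algebraic over $\R$. So is every
$\rho_\zeta$, since $\rho_\zeta^2-2C(\re\zeta)\rho_\zeta+1=0$. Hence every maximal
ideal of $\mathcal A$ is the kernel of a homomorphism of real algebras
$\varepsilon:\mathcal A\to\C$. Fix one, and put
$\chi(\zeta)=\varepsilon(\rho_\zeta)$. Then $\chi:\T\to\C\setminus\{0\}$ is a
homomorphism and $\chi(-1)=-1$.

Choose a nondegenerate closed interval $J\subset(0,1)$ on which the leading
coefficient of $q_x$ does not vanish. The set
\[
 Z=\{(x,z)\in J\times\C:\ z\,q_x(z)=0\}
\]
is compact and has finite fibres over $J$. Whenever $\re\zeta\in J$,
\[
 \Big(\re\zeta,\ \tfrac12\big(\chi(\zeta)+\chi(\zeta)^{-1}\big)-\re\zeta\Big)\in Z .
\]
So the homomorphism $\log|\chi|$ is bounded on an arc. It is then bounded on $\T$,
and hence zero. The same condition shows that the graph of $\chi$ is not dense in
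$\T^2$. Its closure is a proper closed subgroup, so
$\chi(\zeta)^j=\zeta^l$ for all $\zeta$ and some integers $j,l$, not both zero.
Necessarily $j\ne0$. Since $\zeta^j=1$ implies $\zeta^l=1$, the number $m=l/j$ is an
integer. Now $\chi(\zeta^j)=(\zeta^j)^m$, so $\chi(\zeta)=\zeta^m$ on all of $\T$, and
$m$ is odd.

If $|m|>1$ then $\varepsilon\big(C(\cos\frac{\pi}{2m})\big)=0$, contrary to
Lemma~\ref{lem:polynomial}A. Thus $m=\pm1$ and $\varepsilon(C(x))=x$.

Let $0<x<1$. We have shown that $\alpha=C(x)-x$ lies in every maximal ideal. As
$q_x(0)\ne0$, the element $q_x(\alpha)$ lies in none, so it is invertible and
$\alpha=0$. The remaining values of $x$ are covered by $C(1)=1$ and $C(-x)=-C(x)$.
\end{proof}

\begin{lem}\label{lem:quadratic}
A real-valued frame function of weight zero on $\R^3$ which satisfies
\eqref{eqn:mean} is a quadratic form of trace zero.
\end{lem}

\begin{proof}
Take any great circle as the equator. After subtracting a multiple of $3v_3^2-1$ we
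have $f\in\mathcal F$. By Lemma~\ref{lem:cosine},
\[
 \psi(\zeta u)+\psi(\bar\zeta u)=2\re\zeta\cdot\psi(u),\qquad\zeta,u\in\T .
\]
Subtract from $\psi$ a combination of $\re u$ and $\im u$ so that
$\psi(1)=\psi(i)=0$. The cases $u=1$ and $u=i$ then give
$\psi(\bar z)=-\psi(z)$ and $\psi(-\bar z)=-\psi(z)$ for all $z\in\T$. Since $\psi$ is
odd, it vanishes.

Thus the extension of $f$ to $\R^3$ which is homogeneous of degree two is a real
quadratic form on every plane through the origin. It satisfies the parallelogram
law, so its polarisation is biadditive. The polarisation is $\R$-homogeneous in each
variable, because this is checked in a plane. So $f$ is a quadratic form, and its
trace is its weight.
\end{proof}

By Lemmas \ref{lem:scalars} and \ref{lem:quadratic}, every $\R$-linear functional on
$U$ factors through $\pi$. These functionals separate points, so $\pi$ is injective.
This completes the proof of Theorem~\ref{thm:squares}.

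\section{Remarks and Questions}\label{sec:remarks}

\subsection{Remarks on complex frame functions}\label{sub:bounded}

Let $\partial,\partial'$ be derivations of the field $\R$ that are linearly
independent over $\R$. Such a pair is obtained from a transcendence basis. The
exterior derivative, evaluated on this pair, gives a nonzero additive map
$\gamma(s\,dt)=\frac12(\partial s\,\partial't-\partial's\,\partial t)$ on $\Omega$. If
$x^2+y^2=1$, then $(\partial x,\partial y)$ and $(\partial'x,\partial'y)$ are both
orthogonal to $(x,y)$, and so they are parallel. Hence $\gamma$ vanishes on
$\omega(\T)$, and
\[
 f(v)=\sum_j\big(\partial x_j\,\partial'y_j-\partial'x_j\,\partial y_j\big)
\]
is a real-valued frame function on $\C^n$ which is not affine.

If a real-valued frame function on $\C^n$ is bounded, then $\beta(t,\cdot)$ is a
bounded homomorphism for $0\le t\le1$, so $\beta=0$. By Lemmas \ref{lem:affine} and
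\ref{lem:higher} the function is affine. The additive maps
$t\mapsto L(t(\widehat x-\widehat y))$ are bounded on $[-1,1]$, so $L$ is
$\R$-linear. This proves Gleason's theorem for $\C^n$, $n\ge3$, without the real case
and without Theorem~\ref{thm:Jessen}.

\begin{crr}\label{crr:finite}
A frame function on $\C^3$ with values in a finitely generated abelian group, for
instance in $\Z$, is constant.
\end{crr}

\begin{proof}
Otherwise the group generated by the differences $f(v)-f(v_0)$ maps onto $\Z/p\Z$
for some prime $p$, and we get a nonconstant frame function with values in $\Z/p\Z$.
For odd $p$ this contradicts Theorem~\ref{thm:complex}, because $\So(H)$ and $\Omega$
are divisible. For $p=2$ we use the theorem of Vor\'a\v cek and Navara \cite{VN} that
a $\Z/2\Z$-valued frame function of weight $1$ on $\R^3$ is constant. Adding the
constant $1$ covers weight $0$, and any two lines of $\C^3$ have unit vectors in the
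real span of one orthonormal basis.
\end{proof}

\subsection{Identities forced by finitely many lines}

A \emph{state} on a finite set $\Gamma$ of lines in a three-dimensional space $H$ is
a function $s:\Gamma\to[0,1]$ whose sum over every orthogonal triple in $\Gamma$ is
$1$. Let $v_j$ be finitely many unit vectors, and let $r_j,r$ be rational numbers. We
say that the identity $\sum r_js(v_j)=r$ is \emph{forced in $H$} if there is a finite
set $\Gamma$, containing the lines through the $v_j$, all of whose states satisfy it.
Hrushovski and Pitowsky \cite{HP} showed that finite sets force the conclusion of
Gleason's theorem approximately. For exact identities we have the following.

\begin{crr}
The identity $\sum r_js(v_j)=r$ is forced in $\C^3$ if and only if
\[
 \sum r_j\widehat{v_j}=r1_H\qquad\text{and}\qquad\sum r_j\omega(v_j)\in\omega(\T).
\]
The second condition is automatic if the vectors are real or have algebraic
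coordinates. There is an identity between eight real vectors which is forced in
$\C^3$ but not in $\R^3$.
\end{crr}

\begin{proof}
We claim that an identity is forced if and only if all real-valued frame functions
of weight $1$ satisfy it. If they do, then by linear algebra it is a finite linear
combination of the equations that belong to orthogonal triples, and these triples
provide $\Gamma$. Conversely, let $\Gamma$ force the identity and let $f$ have weight
$1$. The constant $\frac13$ and, for small $\delta>0$, the function
$\frac13(1-\delta)+\delta f$ are states on $\Gamma$. So $f$ satisfies the identity.

The criterion now follows from Theorem~\ref{thm:complex}. The form $\omega$ vanishes
on real vectors, and $d$ vanishes on algebraic numbers. For the last statement take
the alternating sum over the vectors $v_\zeta$, $\zeta^8=1$, of
Section~\ref{sec:valuation}, and use \eqref{eqn:square} and
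Theorem~\ref{thm:valuation}.
\end{proof}

\subsection{Information with endomorphism-valued coefficients}

Let $\rho$ be a faithful state on $\C^n$, $3\le n<\infty$, and let $\mathfrak m$ be a
finitely additive measure on projections with values in the additive endomorphisms
of $\R$. As in \cite[Section~4.2]{PS} and \cite{S}, the function
\[
 I(P_1,\dots,P_m)=\sum_i\mathfrak m(P_i)\big(\log\rho(P_i)\big)
\]
is additive on commuting partitions of $1_H$ that are independent with respect to
$\rho$. Let $\omega(P)\in\Omega/\omega(\T)$ be the class of the sum of $\omega(v)$
over an orthonormal basis of the range of $P$. By Theorem~\ref{thm:complex}, these
functions $I$ are exactly the $\Q$-linear functionals of the pair of tensors
\[
 \sum_iP_i\otimes_\Q\log\rho(P_i),\qquad\sum_i\omega(P_i)\otimes_\Q\log\rho(P_i).
\]
The first tensor accounts for the term $\sum\tr\mu P_i\log\rho(P_i)$ of Paszkiewicz
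and Sobieszek. The second has no counterpart for bounded measures. We do not claim
that in finite dimension every additive information is a symmetric one plus such a
function.

\subsection{Questions on the real case}

Theorem~\ref{thm:squares} shows that a frame function on $\R^3$ is determined, up to
an affine one, by the differences of its sums over squares in a common circle. We
have not determined which systems of such differences occur. So we do not obtain a
list of all frame functions on $\R^3$.

\begin{questions}
Does every real-valued frame function on $\R^3$ satisfy condition (c) on the circles
$\langle v,p\rangle=\sqrt t$ with $t$ algebraic? Is every such function affine on each
plane through the origin?
\end{questions}

\subsection{A comparison with earlier results}

Gleason \cite{G} and Cooke, Keane and Moran \cite{CKM} treat $\R^3$ first, use
boundedness there, and deduce the complex case afterwards. Theorems
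\ref{thm:complex} and \ref{thm:valuation} show that without boundedness this order
cannot be kept. Symmetrising a frame function about a pole, as we do in
Lemma~\ref{lem:zonal} and Section~\ref{sec:squares}, is a device from those papers.
The theorem of Bunce and Wright \cite{BW} for von Neumann algebras assumes
boundedness. Moretti and Pastorello \cite{MP} replace boundedness by square
integrability in finite dimension.

It is well known that composing a quadratic form with a discontinuous additive
function gives an unbounded frame function, see \cite{CKM,HP}. All such examples are
affine. Wright and Weigert \cite{WW} derive Gleason-type theorems for effects from
Cauchy's equation, and note that they could not reach Gleason's original theorem in
this way. Section~\ref{sub:bounded} does so for complex spaces. For group-valued
measures, Harding, Jager and Smith \cite{HJS} excluded nontrivial measures with
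values in finite abelian groups in infinite dimension, and \cite{VN} settled the group
$\Z/2\Z$ in dimension three. Corollary~\ref{crr:finite} covers all finitely generated
abelian groups on $\C^3$.

The form $\omega$ is Berry's connection \cite{B} with K\"ahler differentials in place
of ordinary ones. The use of valuations of $\R$ in a Euclidean problem follows the
example of Monsky \cite{Mo}. A related idea is the colouring of the rational sphere
by parities, due to Godsil and Zaks, which Meyer \cite{Me} applied to the
Kochen--Specker theorem. Lemma~\ref{lem:valuation} differs from it in giving functions
on the whole real sphere.

\end{document}
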